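# A predictor-corrector algorithm with doubly logarithmic complexity for $P_*(\kappa)$-horizontal complementarity problems with power-like laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $P_*(\kappa)$-horizontal complementarity problems in which each pair of variables must lie on a monotone curve that is piecewise comparable to power functions. Examples are the weighted horizontal linear complementarity problem (WHLCP), its power-weighted variants, and separable convex programs with polynomial costs. Suppose that the curves lie in a box of size $B$ and that a solution exists. We give a predictor-corrector algorithm that finds an $\varepsilon$-solution in a number of unit-cost real operations proportional to $\log\log(B/\varepsilon)$. The factor of proportionality is polynomial in the dimension, the parameters of the curves, $\kappa$, and the logarithm of the circuit imbalance of the linear equations. No nondegeneracy assumption is needed. For strictly feasible $P_*(\kappa)$-WHLCP and for bounded separable convex polynomial programs, this improves exponentially on the $\log(1/\varepsilon)$ dependence of the standard interior-point and scaling methods. We also prove a matching lower bound in $\varepsilon$ for algorithms with rational constants and radicals of bounded index that use $\varepsilon$ only in comparisons.

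**Keywords:** predictor-corrector algorithm, weighted horizontal linear complementarity problem, power function, separable convex optimization, arithmetic complexity

**Mathematics Subject Classification:** 90C33, 90C51, 90C25, 68Q25

## 1 Introduction

Potra [15] introduced weighted complementarity problems as a common format for market equilibria and weighted centering. The horizontal version (WHLCP) asks for $(x,s)\in\mathbb R^{2n}$ with

$$Qx+Rs=b,\qquad xs=\omega,\qquad (x,s)\ge0, \tag{1.1}$$

where $Q,R\in\mathbb R^{n\times n}$ and $\omega\ge0$. The last two conditions confine each point $(x_i,-s_i)$ to a nondecreasing plane curve. Allowing other nondecreasing curves $\Gamma_i$, which we call *laws*, gives

$$Qx+Rs=b,\qquad (x_i,-s_i)\in\Gamma_i\quad(i=1,\dots,n). \tag{1.2}$$

Such systems go back to the monotone networks of Minty [13] and Rockafellar [19]. They include the power-weighted equations $x_i^{\alpha_i}s_i=\omega_i$ and the optimality conditions of the separable convex program

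$$\min\Big\{\sum_i f_i(x_i):\ Ax=a,\ l\le x\le u\Big\}. \tag{1.3}$$

The solutions are usually irrational, so the dependence on the accuracy $\varepsilon$ is a central part of the complexity.

Interior-point algorithms (IPAs) for $P_*(\kappa)$ problems originate with Kojima et al. [10]. Potra [16] treated sufficient weighted problems. Chi, Gan, Cheng and Chen [2] designed a predictor-corrector IPA for (1.1) from the power function $t^{5/2}$. For $\omega=0$, Ma, Végh and Vladu [11] reduced the dependence on $\kappa$ to a square root. All these iteration bounds are linear in $\log(1/\varepsilon)$. Quadratic convergence results such as [12] describe only the final iterations and need regularity assumptions.

For (1.3), the methods of Hochbaum and Shanthikumar [7] and of Karzanov and McCormick [8] also depend on $\log(1/\varepsilon)$. Hochbaum [6], using a theorem of Renegar [17], showed that polynomial costs require order $\log\log(1/\varepsilon)$ arithmetic operations. That order is attained in one variable [17, 24], and for semialgebraic problems at a cost exponential in the dimension [18]. Bounds independent of $\varepsilon$ are known for linear costs [20, 21], for quadratic flows [22], and, by recent work of Cui, Li and Miao [3], for separable quadratic costs with an integer matrix.

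**Table 1:** Dependence of operation counts on the accuracy

| Method | Problem | Dependence |
|---|---|---|
| IPAs [2, 16] | Weighted $P_*(\kappa)$ problems | $\log(1/\varepsilon)$ |
| Scaling and cancelling [7, 8] | (1.3), bounded subdeterminants | $\log(1/\varepsilon)$ |
| Exact methods [3, 22] | (1.3), quadratic costs | none |
| Newton-type methods [17, 24] | One variable | $\log\log(1/\varepsilon)$ |
| Algorithm 1 | (1.2), power-like laws | $\log\log(1/\varepsilon)$ |

We show that the one-variable rate holds in all dimensions, with polynomial overhead. The results are as follows.

i) Suppose that $(Q,R)$ is a $P_*(\kappa)$-pair and that (1.2) is solvable. Let its laws be $D$-power-like (Definition 2.1), lie in $[-B,B]^2$, and have total size $m$. Then an $\varepsilon$-solution can be found in
$$\operatorname{poly}(n,m,D,\kappa,\log\chi)\cdot\log\log(B/\varepsilon)$$
operations, where $\chi$ is the circuit imbalance of $\ker[Q\ R]$ (Theorem 4.7).

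ii) The algorithm reduces (1.2) to problems with polygonal laws. Their number and size do not depend on $\chi$ (Theorem 3.7).

iii) Bounds of the same form follow for strictly feasible $P_*(\kappa)$-WHLCP and for (1.3) with polynomial costs, where $B$ bounds the data and certain reciprocals. In the second case the output is feasible and within $\varepsilon$ of an optimal solution (Corollaries 5.2 and 5.3).

iv) For both problems the order $\log\log(1/\varepsilon)$ is optimal in the model specified in Proposition 5.4.

To our knowledge, (iii) is the first bound for general polynomial costs that is doubly logarithmic in the accuracy and polynomial in the dimension. Polygonal approximation is the basic tool of [7], and the combination of Newton steps with bisection on exponents appears in [24]. The new point is that the search over all coordinates is governed by only $n$ critical numbers.

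These are bounds on unit-cost real operations, not on bit operations. The polynomials have high degree, and we make no claim of practical efficiency.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 solves the polygonal problems. Section 5 gives the applications and the lower bound.

**Conventions.** An *operation* is an arithmetic operation, a comparison, a power $t^\beta$ with $t>0$, or an evaluation of a function defining a law or of its derivative. Points of the plane are ordered componentwise. For $P=(x,y)$ and $P'=(x',y')$ we write $[P,P']=(x-x')(y-y')$.

A *circuit* of a subspace $W$ is a nonzero vector of $W$ with minimal support. The *circuit imbalance* $\chi(W)\ge1$ is the largest ratio of the absolute values of two nonzero entries of a circuit. Every $w\in W$ is a sum of at most $\dim W$ circuits $v$ that *conform* to $w$, meaning that each $v_j$ lies between $0$ and $w_j$ [19]. We have $\chi(W^\perp)=\chi(W)$, and for a nonzero integer matrix $A$, $\chi(\ker A)$ is at most its largest absolute subdeterminant [4].

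## 2 A predictor-corrector algorithm for power-like laws

In this section we define the problem class, construct polygonal models of the laws, and state the algorithm.

### 2.1 Power-like laws

Put $W=\ker[Q\ R]$, $\chi=\chi(W)$ and $K=1+4\kappa$. The pair $(Q,R)$ is a $P_*(\kappa)$-pair if

$$\sum_i(u_iv_i)^-\le K\sum_i(u_iv_i)^+\qquad\text{for all }(u,v)\in W, \tag{2.1}$$

where $t^+$ and $t^-$ are the positive and negative parts of $t$. From now on a *law* is a compact arc in $\mathbb R^2$ any two points of which are comparable.

**Definition 2.1.** Let $D\ge1$. A law is *$D$-power-like* if finitely many *knots*, including both ends, divide its projection on the first axis into open *gaps* with the following property. Over each gap the law is the graph of a function $g$ that is either affine or *curved*. Writing $\rho(x)$ for the distance from $x$ to the nearest knot, curved means:

(a) $g$ is twice continuously differentiable, $g'>0$, and $|g''|\le Dg'/\rho$;

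(b) each half of the gap is divided into finitely many intervals, called *pieces*, each with constants $c>0$ and $k\in\mathbb R$ such that

$$2^{-D}c\rho(x)^k\le E(x):=\rho(x)^2g'(x)\le2^Dc\rho(x)^k. \tag{2.2}$$

Over a knot the law is a point or a vertical segment. We call $E$ the *energy*, and set $E=0$ outside the curved gaps. Lemma 5.1 gives examples.

The input lists the knots, the ends of the vertical segments, and the pieces with their constants. Let $m\ge n$ be the total number of knots and pieces. Throughout Sections 2 and 3 we assume:

- $(Q,R)$ is a $P_*(\kappa)$-pair, and $\kappa$ is known.
- The laws are $D$-power-like and lie in $[-B,B]^2$, where $B\ge16$.
- System (1.2) has a solution.

For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a pair with $Qx+Rs=b$ such that every $(x_i,-s_i)$ is within distance $\varepsilon$ of $\Gamma_i$ in the maximum norm. We use the constants

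$$H=2^{11}D^2,\qquad G=4^DKnH,\qquad M=\lceil20\sqrt{KnH}\rceil,\qquad\mu_0=32DB^2.$$

The index $i$ is omitted when a single law is discussed.

For $\lambda>0$, let $Z(\lambda)$ be the union, over all pieces, of the closures of the sets $\{c\rho^k\le2^D\lambda\}$. Each piece contributes at most one interval, whose ends are computed with one power $t^{1/k}$ if $k\ne0$. By (2.2),

$$\{x:0<E(x)\le\lambda\}\subseteq Z(\lambda)\subseteq\{x:E(x)\le4^D\lambda\}. \tag{2.3}$$

### 2.2 Polygonal models

Choose finitely many *nodes* on the first axis, including the *basic nodes*, which are the knots and the ends of the pieces. A *model* of $\Gamma$ keeps its straight parts and replaces each curved arc between consecutive nodes by a *corner*. This is a monotone path of one vertical and one horizontal segment, with the vertical segment at the end nearer to the knot. In the predictor step one arc may instead be replaced by its chord. Finally, a ray of slope $1$ is attached at each end of $\Gamma$.

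Corners and chords are called *links*. The *defect* of a link, and of the arc it replaces, is the maximum of $-[P,P']$ over $P$ on the arc and $P'$ on the link. This is a local form of the gap given by Fitzpatrick's function [5]. Straight parts, rays and ends of links count as links of defect zero.

The *polygonal problem* is (1.2) with each law replaced by a model. Theorem 4.6 shows that it always has a solution and computes one exactly.

### 2.3 The algorithm

The algorithm maintains a level $\mu>0$ and an estimate $\xi\in\mathbb R^n$ of $x$. If $E_i(\xi_i)\ge H\mu/2$, the *window* of law $i$ is

$$V_i=[\xi_i-3t_i,\ \xi_i+3t_i],\qquad t_i=\sqrt{\mu/g_i'(\xi_i)}.$$

Otherwise law $i$ has no window.

**Predictor step with target $\mu_+<\mu$.** Take the basic nodes and the ends of the intervals of $Z(\mu_+/G^2)$ and $Z(\mu_+/G^5)$. If there is a window, add its ends, delete the nodes inside it, and use the chord over it. A link is *safe* if it is

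- a straight part or a ray,
- a corner over an interval contained in $Z(\mu_+/G^2)$, or
- a chord with $41D^2\mu^2/E(\xi)\le\mu_+/G$.

Solve the polygonal problem. The step *succeeds* if every pair of the solution lies on a safe link.

**Corrector step.** This step uses no chords and has three stages.

1. Take the basic nodes, the ends of the intervals of $Z(H\mu)$ and $Z(\mu/G^2)$, and the $M+1$ points dividing each window into equal parts.
2. In each piece consider the *middle interval* on which $2^D\mu/G^2\le c\rho^k\le2^DH\mu$. Bisect each nonempty middle interval as follows. Temporarily add the node at which $\rho$ is the geometric mean of its values at the two current ends. Solve the polygonal problem, and keep a half on whose side of the new node the solution lies. Stop when the two values of $\rho$ have ratio at most $2$, and call the smaller one $\hat\rho$.
3. For each middle interval, add all points of its gap whose distance from its knot has the form $G^{-5}\hat\rho(1+1/M)^j\le G^5\hat\rho$, $j=0,1,\dots$. Solve the polygonal problem and return the solution.

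**Algorithm 1**

> Set $\xi=0$, $\mu=\mu_0$, $T=1$.
>
> **repeat**
>
> 1. Perform the predictor step with $\mu_+=2^{-T}\mu$, obtaining $(x,s)$.
> 2. If it succeeds and $\mu_+\le\varepsilon^2$, return $(x,s)$.
> 3. Else if it succeeds, set $\xi=x$, $\mu=\mu_+$, $T=2T$.
> 4. Else if $T>1$, set $T=T/2$.
> 5. Else perform the corrector step, obtaining $(x,s)$, and set $\xi=x$, $\mu=\mu/2$.

The number $2^{-T}$ is updated by squaring or by a square root.

## 3 Analysis of the algorithm

Fix a solution $(x^*,s^*)$ of (1.2). Write $P_i^*=(x_i^*,-s_i^*)$, $E_i^*=E_i(x_i^*)$ and $\rho_i^*=\rho_i(x_i^*)$. For a solution $(x',s')$ of a polygonal problem write $P_i'=(x_i',-s_i')$. For $x$ in a curved gap, let $I(x)$ be the closed interval with center $x$ and radius $\rho(x)/(8D)$.

**Lemma 3.1.** *On $I(x)$, the functions $g'$ and $E$ are within a factor $2$ of their values at $x$, and $|g''|\le2Dg'(x)/\rho(x)$. If $0\le t\le\rho(x)/(8D)$ and the abscissa of $U\in\Gamma$ is at distance at least $t$ from $x$, then*

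$$[U,(x,g(x))]\ge g'(x)t^2/2. \tag{3.1}$$

*Moreover $E(x)\le32DB\rho(x)\le\mu_0$. In particular, $E$ is continuous.*

*Proof.* On $I(x)$ we have $\frac78\rho(x)\le\rho\le\frac98\rho(x)$. By Definition 2.1(a), $\log g'$ differs from its value at $x$ by at most $1/7$. This gives the first assertion, and (3.1) follows by integration and monotonicity. Over half of $I(x)$ the function $g$ increases by at least $g'(x)\rho(x)/(16D)$ and by at most $2B$. Since $\rho\le B$, the last bounds follow. □

Note that a window is contained in $I(\xi)$, because $3\sqrt{2/H}\le1/(8D)$.

**Lemma 3.2.** *A corner over $[u,v]$ has defect at most $\max_{[u,v]}E$, and at most $(v-u)(g(v)-g(u))$. The chord over a window has defect at most $41D^2\mu^2/E(\xi)$.*

*Proof.* The second bound holds because the corner and the arc lie in a rectangle of that area. For the first, suppose by symmetry that the nearest knot is on the left. For $P=(x,g(x))$ on the arc and $P'$ on the corner,

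$$-[P,P']\le(x-u)(g(v)-g(x))\le\rho(x)\int_x^v\frac{E(t)}{\rho(t)^2}\,dt\le\max_{[u,v]}E.$$

The chord has slope $\sigma\ge g'(\xi)/2$. Its vertical distance from the arc is at most

$$\beta=\frac18\cdot\frac{36\mu}{g'(\xi)}\cdot\frac{2Dg'(\xi)}{\rho(\xi)}=\frac{9D\mu}{\rho(\xi)}.$$

If the abscissas of $P$ and $P'$ differ by $t$, then $-[P,P']\le\beta|t|-\sigma t^2\le\beta^2/(4\sigma)\le41D^2\mu^2/E(\xi)$. □

**Lemma 3.3.** *Suppose that, for each $i$, either $P_i^*$ lies on an arc of defect at most $\eta$ or $P_i'$ lies on a link of defect at most $\eta$. Then $[P_i',P_i^*]\le Kn\eta$ for all $i$. The same bound holds for $[U,P_i^*]$ and $[U,P_i']$ whenever $U$ lies between $P_i^*$ and $P_i'$.*

*Proof.* A point of the law and a point of the model are comparable unless they lie on an arc and its own link. Hence $(x_i'-x_i^*)(s_i'-s_i^*)=-[P_i',P_i^*]\le\eta$ for every $i$. Now apply (2.1). The last assertion follows by comparing the two factors separately. □

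We call $\xi$ *$\mu$-accurate* if

$$g_i'(x_i^*)(\xi_i-x_i^*)^2\le\mu\quad\text{for every } i \text{ with } E_i^*\ge H\mu. \tag{3.2}$$

Every vector is $\mu_0$-accurate, by Lemma 3.1.

When $E^*>0$, put $t^*=\sqrt{\mu/g'(x^*)}=\rho^*\sqrt{\mu/E^*}$. If $\xi$ is $\mu$-accurate and $E^*\ge H\mu$, then $\xi\in I(x^*)$. Lemma 3.1 then gives $E(\xi)\ge E^*/2$, so the window exists, and

$$[x^*-t^*,x^*+t^*]\subseteq V,\qquad\operatorname{length}(V)\le6\sqrt2\,t^*. \tag{3.3}$$

### 3.1 The corrector step

**Lemma 3.4.** *If $\xi$ is $\mu$-accurate and $\mu\le\mu_0$, the corrector step returns a $(\mu/2)$-accurate vector. It solves $O(m\log\log(G^2\mu_0/\mu))$ polygonal problems, each with $O(mM\log G)$ edges.*

*Proof.* On a middle interval, $\mu/G^2\le E\le G\mu$. Hence $\mu/(32DBG^2)\le\rho\le B$ there, which bounds the number of bisections. The number of edges is clear from stage 3.

In stage 2, every $P^*$ lies on an arc of defect at most $G\mu$. For $E^*\le H\mu$ this follows from (2.3) and Lemma 3.2. For $E^*>H\mu$ it follows from (3.3) and the area bound in Lemma 3.2.

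Suppose that $x^*$ belongs to the middle interval being bisected, and lies strictly on the discarded side of a new node. The point $U\in\Gamma$ over that node lies between $P^*$ and $P'$. Writing $\rho_U$ for its distance from the knot, Lemma 3.3 gives

$$KnG\mu\ge[U,P^*]\ge\frac{\mu}{G^2}\,|\rho_U-\rho^*|\,\Big|\frac1{\rho_U}-\frac1{\rho^*}\Big|.$$

Thus $\rho_U$ and $\rho^*$ are within a factor $KnG^3+2\le G^4$. At the end of the bisection we therefore have $G^{-4}\hat\rho\le\rho^*\le2G^4\hat\rho$. So the grid of stage 3 covers $I(x^*)$ with mesh at most $2\rho^*/M$.

Consider the final model. If $E^*=0$ or $x^*\in Z(\mu/G^2)$, then $P^*$ lies on an arc of defect at most $\mu/G$. Otherwise one of two cases holds.

- $E^*\le H\mu$, and $x^*$ is in a middle interval. Then $\rho^*\le\sqrt H\,t^*$, and the grid of stage 3 applies.
- $E^*>H\mu$. Then (3.3) and the subdivision of the window apply.

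In both cases the nodes cover $I(x^*)\cap[x^*-t^*,x^*+t^*]$ with mesh at most $t^*/(10\sqrt{Kn})$, and a cell containing $x^*$ lies in $I(x^*)$. The defect of that cell is at most $\mu/(50Kn)$. So Lemma 3.3 applies with $Kn\eta=\mu/50$.

Now let $E^*\ge H\mu/2$. One of the two cases holds, and $t^*\le\rho^*/(8D)$. On each side of $x^*$ there is a node at distance between $t^*/2$ and $t^*/\sqrt2$. By (3.1), the point $U$ over it satisfies $[U,P^*]\ge\mu/8$, so it cannot lie between $P^*$ and $P'$. Hence $|x'-x^*|\le t^*/\sqrt2$, as required. □

### 3.2 The predictor step

We first show that success certifies accuracy.

**Lemma 3.5.** *If the predictor step succeeds, then $x'$ is $\mu_+$-accurate and every $P_i'$ is within distance $\sqrt{\mu_+}$ of $\Gamma_i$.*

*Proof.* Safe links have defect at most $\eta=\mu_+/G$. Therefore $[P',U]\ge-\eta$ for all $U\in\Gamma$, and $[P',P^*]\le Kn\eta$.

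Let $E^*\ge H\mu_+$ and $t=\frac12\sqrt{\mu_+/g'(x^*)}$, so that $t\le\rho^*/(8D)$. Suppose that $x'>x^*+2t$; the other side is symmetric. Write $P'=(x',y')$, and let $U=(x_U,y_U)\in\Gamma$ have abscissa $x^*+t$. Since $x'-x^*\le2(x'-x_U)$, we have $(x'-x^*)(y'-y_U)\ge-2\eta$. Hence

$$[P',P^*]\ge-2\eta+2t\cdot\tfrac12g'(x^*)t=\mu_+/4-2\eta>Kn\eta,$$

a contradiction. So $x'$ is $\mu_+$-accurate.

If $P'$ is not on a ray, take $U\in\Gamma$ with the same coordinate sum as $P'$. Then $\|P'-U\|_\infty^2=-[P',U]\le\eta$. If $P'$ is on a ray, let $U$ be its end. Then $\|P'-U\|_\infty^2=[P',U]\le Kn\eta\le\mu_+$. □

The next lemma shows that failure can be caused only by the $n$ numbers $E_i^*$.

**Lemma 3.6.** *Let $\xi$ be $\mu$-accurate. The predictor step succeeds if, for every $i$,*

$$E_i^*\le\mu_+/G^5\qquad\text{or}\qquad E_i^*\ge G^5\mu^2/\mu_+.$$

*Proof.* Put $\eta=\mu_+/G^4$. On a window $E\ge H\mu/4$, so windows do not meet $Z(\mu_+/G^2)$.

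In the first case, $P^*$ lies on an arc of defect at most $\eta$, by (2.3) and Lemma 3.2. In the second case (3.3) holds, and the chord is safe with defect at most $82D^2\mu^2/E^*\le\eta$. Thus Lemma 3.3 applies with this $\eta$.

In the second case, both ends $U$ of the chord satisfy $[U,P^*]\ge\mu/2>Kn\eta$, by (3.1) and (3.3). So $P'$ lies on the chord.

In the first case, suppose that $P'$ lies on an unsafe link. On the closed interval under that link, $E\ge\mu_+/G^2>2E^*$. So $x^*$ is outside the interval, and the nearer end $U$ of the link lies between $P^*$ and $P'$. By Lemma 3.1, $x^*\notin I(x_U)$. Then (3.1) gives

$$[U,P^*]\ge\frac{E(x_U)}{128D^2}\ge\frac{\mu_+}{128D^2G^2}>Kn\eta,$$

contradicting Lemma 3.3. □

### 3.3 Iteration bound

**Theorem 3.7.** *Under the assumptions of Section 2.1, let $\ell=\log(n\log(GB/\varepsilon))$. Algorithm 1 returns an $\varepsilon$-solution after $O(n(\ell+\log G))$ predictor steps and $O(n\log G)$ corrector steps. It solves $O(mn\ell\log G)$ polygonal problems, each with $O(mD\sqrt{Kn}\log G)$ edges. Here $\log G=O(D+\log(Kn))$.*

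*Proof.* By Lemmas 3.4 and 3.5, $\xi$ is always $\mu$-accurate, and the output is an $\varepsilon$-solution.

Call $\mu_0$ and the positive numbers $E_i^*$ *critical*. Let $\psi$ be the minimum of $|\log_2(\mu/c)|$ over the critical numbers $c$, and put $\gamma=5\log_2G$. By Lemma 3.6, the predictor step succeeds whenever $\psi\ge T+\gamma$. We claim that throughout the run

$$\psi\le2T+\gamma. \tag{3.4}$$

Initially $\psi=0$. A success increases $\psi$ by at most $T$ and doubles $T$. After a failure $\psi<T+\gamma$, so (3.4) survives halving $T$. It also survives a corrector step, which has $T=1$ and increases $\psi$ by at most $1$. This proves the claim.

Call an iteration a *move* if it decreases $\mu$. Every move at least halves $\mu$. So at most $(n+1)(4\gamma+1)$ moves start with $\psi\le2\gamma$, and these include all corrector steps.

Only corrector steps can produce a level at most $\varepsilon^2$ without ending the run. Consequently $\log(G^2\mu_0/\mu)=O(n\log(GB/\varepsilon))$ at all times, and $\psi$ obeys the same bound.

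A move starting with $\psi>2\gamma$ has $T\ge\psi/4$, by (3.4). Fix the nearest critical number, a side of it, and an integer $j$. At most four such moves start with $2^j\le\psi<2^{j+1}$. Hence there are $O(n\ell)$ of them in total.

Finally, failures with $T>1$ are no more numerous than successes. Lemma 3.4 gives the remaining counts. □

## 4 An exact IPA for the polygonal problems

The slopes and lengths of the edges range over many scales, so we need a solver whose cost does not depend on them. For optimization problems with an integer matrix, such a solver follows from [3]. We give one for $P_*(\kappa)$-pairs. It follows the principle of Vavasis and Ye [21] of crossing long regular parts of the central path in one step, and uses circuit and maximality arguments in the spirit of [1, 4]. Its predictor moves along a quadratic curve.

### 4.1 Reformulation and Newton steps

Consider one model, whose first vertex has abscissa $x_0$. For a bounded nonvertical edge $e$, let $\alpha_e$ be its width, $d_e\ge0$ its slope, and $y_e$ the height of its left end. The point $(x,-s)$ lies on the model exactly when there are variables with

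$$x=x_0+\sum_e\zeta_e,\qquad s=-y_e+\sigma_e+\lambda_e^--\lambda_e^+, \tag{4.1}$$

$$d_e\zeta_e+\sigma_e=0,\qquad0\le\zeta_e\perp\lambda_e^-\ge0,\qquad0\le\alpha_e-\zeta_e\perp\lambda_e^+\ge0. \tag{4.2}$$

The two rays are included, with $d_e=1$ and $y_e$ the height of the finite end. For the right ray, omit $\lambda_e^+$ and the last condition. For the left ray, put $\alpha_e=0$ and omit $\lambda_e^-$ and the middle condition. If $d_e=0$, omit $\sigma_e$ and the first condition. Indeed, (4.1) and (4.2) say that the edges are filled in order up to the height $-s$.

Take as new variables the *linear pairs* $(\zeta_e,\sigma_e)$ and the *complementary pairs* $(\zeta_e,\lambda_e^-)$ and $(\alpha_e-\zeta_e,\lambda_e^+)$. Let $N$ be their total number. The equations $Qx+Rs=b$ and (4.1), with the identifications between copies of $\zeta_e$, define an affine space $\mathcal A\subset\mathbb R^{2N}$ of dimension at least $N$. In this section $W$ denotes its direction space.

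For a direction, each old product is the sum of the corresponding new products. The total is unchanged and the sum of positive parts does not decrease, so (2.1) still holds. The new space arises by duplicating coordinates, splitting coordinates into sums of two, and changing signs. None of these increases $\chi$.

We write $z\in\mathbb R^{2N}$, and $\bar j$ for the partner of coordinate $j$. Let $J$ be the set of coordinates of complementary pairs. Let $\mathcal A'$ be the part of $\mathcal A$ satisfying the equations of the linear pairs, and $W'$ its direction space. We seek $z\in\mathcal A'$ with $z_j\ge0$ and $z_jz_{\bar j}=0$ for $j\in J$.

For $h>0$ put $\|w\|_h=\max_j|w_j|/h_j$, and let $\|w\|_{h,S}$ be the maximum over $j\in S$. Let $L_hw\in\mathbb R^N$ have the entry $w_j/h_j+w_{\bar j}/h_{\bar j}$ for each pair. Put $C=100KN$.

**Lemma 4.1.** *If $h_jh_{\bar j}$ is the same for all pairs, then $L_h:W\to\mathbb R^N$ is bijective and $\|w/h\|_2\le\sqrt K\|L_hw\|_2$. In particular $\|w\|_h\le\sqrt{KN}\|L_hw\|_\infty$.*

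*Proof.* Put $u=w/h$ and sum over pairs. By (2.1),

$$\|u\|_2^2=\|L_hw\|_2^2-2\sum u_ju_{\bar j}\le\|L_hw\|_2^2+2(K-1)\sum(u_ju_{\bar j})^+\le K\|L_hw\|_2^2.$$

So $L_h$ is injective, and it is bijective because $\dim W\ge N$. □

For $z\in\mathcal A'$ with $z_J>0$ and $\nu>0$, let $\delta(z,\nu)$ be the Euclidean norm of the vector of numbers $z_jz_{\bar j}/\nu^2-1$ over the complementary pairs. We call $(z,\nu)$ *centered* if $\delta\le1/(12K)$. Define

$$h_j=\nu\sqrt{z_j/z_{\bar j}}\quad(j\in J),$$

and give each linear pair the scales $(\nu/\sqrt{d_e},\nu\sqrt{d_e})$. Then $W'$ consists of the $w\in W$ for which $L_hw$ vanishes on the linear pairs. At a centered point, $h_j$ is within a factor $2$ of $z_j$ for $j\in J$.

The Newton direction is the $w\in W'$ with $z_{\bar j}w_j+z_jw_{\bar j}=\nu^2-z_jz_{\bar j}$ on $J$. If $\delta\le1/(3K)$, Lemma 4.1 gives

$$\delta(z+w,\nu)\le\frac{K\delta^2}{2(1-\delta)}\le\frac1{12K}. \tag{4.3}$$

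Along the step the products equal $(1-t)z_jz_{\bar j}+t\nu^2+t^2w_jw_{\bar j}>0$, so positivity is preserved. A *short step* from a centered point divides $\nu^2$ by $1+1/(6K\sqrt N)$ and takes one Newton step. The division leaves $\delta\le1/(3K)$, so the result is centered.

To start, choose any solution of $Qx+Rs=b$. Put $\zeta_e=\alpha_e/2$ and $\lambda_e^+=2\nu^2/\alpha_e$ on bounded edges, and $\zeta_e=\nu$ on right rays. The linear equations determine the other variables. Every variable in $J$ is then a polynomial in $\nu$ with positive leading coefficient, and every complementary product is a monic quadratic. A large value of $\nu$, computed directly from the coefficients, gives a centered point.

### 4.2 The quadratic predictor

From a centered point $(z,\nu)$, one iteration proceeds as follows.

1. Find $u\in W'$ with $u_j/z_j+u_{\bar j}/z_{\bar j}=2$ on $J$. For one coordinate of each complementary pair let $a_j\in\{0,1,2\}$ be nearest to $u_j/z_j$, and put $a_{\bar j}=2-a_j$.
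2. Find $S\subseteq J$ such that the projection $W'\to\mathbb R^S$ is bijective and
$$\|w\|_{h,J}\le2N\|w\|_{h,S}\qquad(w\in W'). \tag{4.4}$$
3. Define $p(\tau)\in\mathcal A'$ by $p_j(\tau)=\tau^{a_j}z_j$ for $j\in S$, with $0^0=1$. Find the least $\tau\in[0,1]$ such that
$$|p_j(\tau)-\tau^{a_j}z_j|\le\tau^{a_j}z_j/C\qquad(j\in J). \tag{4.5}$$
4. If $\tau=0$, return $p(0)$. Otherwise take a Newton step from $(p(\tau),\tau\nu)$, followed by a short step.

Step 2 is a maximum-volume computation as in [9]. By Lemma 4.1, $W'$ projects injectively into $\mathbb R^J$. Take an orthonormal basis matrix of this projection after scaling by $h$. Greedy row selection gives a maximal minor of absolute value at least $(2N)^{-N/2}$, and no minor exceeds $1$. Exchange rows while the minor can be doubled. After $O(N\log N)$ exchanges, Cramer's rule gives (4.4).

Conditions (4.5) are $O(N)$ quadratic inequalities, and they hold at $\tau=1$. Thus an iteration costs $O(N^3\log N)$ operations. If $\tau=0$, then $p(0)$ is nonnegative and complementary on $J$. If $\tau>0$, then $\delta(p(\tau),\tau\nu)\le1/(12K)+3\sqrt N/C\le1/(3K)$, and (4.3) applies.

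To count iterations, fix any finite initial part of a run, and let $z^*$ be its last centered iterate. Below, $(z,\nu)$ is a centered iterate in that part.

**Lemma 4.2.** *Let $\beta\ge7$ and $y\in\mathcal A$. Suppose that $y_J\ge0$, that $y_jy_{\bar j}\le5\nu^2$ on $J$, and that $(y-z)_j(y-z)_{\bar j}\le\beta\nu^2$ on linear pairs. Then $y_j\le4KN\beta h_j$ on $J$. Moreover, $\|z-z^*\|_h\le C/2$ and $z_j^*\le Ch_j$ on $J$.*

*Proof.* On $J$ we have $(y-z)_j(y-z)_{\bar j}\le7\nu^2-y_jz_{\bar j}$. By (2.1), all products of $y-z$ are at least $-KN\beta\nu^2$. So $y_jz_{\bar j}\le2KN\beta\nu^2$, and the first assertion follows.

For $y=z^*$ take $\beta=7$. On a linear pair the product equals $-\nu^2((z-z^*)_j/h_j)^2$, so $|z_j-z_j^*|\le\sqrt{7KN}\,h_j$. On $J$, both $z_j$ and $z_j^*$ lie in $[0,28KNh_j]$. □

Let $\Phi$ be the following family of $O(N)$ power functions of $t>0$:

$$z_j^*,\quad t^2/z_j^*\quad(j\in J),\qquad t,\qquad d_e^{\pm1/2}\,t\quad(d_e>0).$$

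It is closed under $\phi\mapsto t^2/\phi$. Put $\Omega=C^5\chi$ and $\Lambda=C^{16}\chi^3$.

**Lemma 4.3.** *Every $h_j$ is within a factor $\Omega$ of $\phi_j(\nu)$ for some $\phi_j\in\Phi$.*

*Proof.* This is exact on linear pairs. For $j\in J$ with $z_j^*\ge z_j/2$ it follows from Lemma 4.2.

Otherwise some circuit $v$ conforming to $z-z^*$ has $h_j/(4N)\le v_j\le2h_j$. All its nonzero entries are within a factor $4N\chi$ of $h_j$ in absolute value. We claim that, for some $k$, one of the following holds:

1. $k\in J$ and $-C^4v_k>z_k^*$;
2. $k\in J$ and $C^4v_kz_{\bar k}^*>\nu^2$;
3. $k\in J$, $v_k>0$ and $C^8v_kv_{\bar k}>\nu^2$;
4. $k\notin J$ and $C^4|v_k|>h_k$.

If none holds, Lemma 4.2 applies to $y=z^*+C^4v$ with $\beta=C^2$. It gives $y_j\le C^3h_j$, whereas $y_j\ge C^4h_j/(4N)>C^3h_j$. This proves the claim.

In the four cases, conformity and Lemma 4.2 give the reverse bounds

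$$|v_k|\le z_k^*,\qquad v_kz_{\bar k}^*\le2C\nu^2,\qquad v_kv_{\bar k}\le2\nu^2,\qquad|v_k|\le Ch_k.$$

So $|v_k|$, or $\sqrt{v_kv_{\bar k}}$ in case 3, is within a factor $C^4$ of some $\phi(\nu)$. Since $4N\chi C^4\le\Omega$, the lemma follows. □

A *crossing* is a point at which two members of $\Phi$ with different exponents agree. There are $O(N^2)$ crossings. A number is *regular* if it lies in no interval $(c/\Lambda,c\Lambda)$ around a crossing $c$. Let $\mathcal T\subseteq(0,1]$ be an interval containing $1$ such that $\tau\nu$ is regular for all $\tau\in\mathcal T$.

Choose the functions in Lemma 4.3 so that $\phi_j\phi_{\bar j}=t^2$, with the exact choice on linear pairs. Let $e_j$ be the exponent of $\phi_j$, and put $h_j(\tau)=\tau^{e_j}h_j$. Over $\nu\mathcal T$, two members of $\Phi$ with different exponents keep their order and differ by a factor of at least $\Lambda$. Hence, for $\sigma,\tau\in\mathcal T$,

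$$e_k\ne e_j,\ \ h_k(\sigma)\le h_j(\sigma)\quad\Longrightarrow\quad h_k(\tau)\le(\Omega^2/\Lambda)\,h_j(\tau). \tag{4.6}$$

Similarly, since $z_j^*\le C\Omega\phi_j(\nu)<\Lambda\phi_j(\nu)$,

$$j\in J,\ \ e_j>0\quad\Longrightarrow\quad z_j^*\le C^{-5}h_j(\tau). \tag{4.7}$$

**Lemma 4.4.** *Let $w\in W'$ and $\sigma\in\mathcal T$.*

*(i) There is a decomposition $w=w^0+w^1+w^2$ in $W$ such that $(\tau/\sigma)^a|w_j^a|\le C^{-5}\|w\|_{h(\sigma)}h_j(\tau)$ for all $a\ne e_j$ and $\tau\in\mathcal T$.*

*(ii) For each $\tau\in\mathcal T$ there is $w'\in W'$ with $\|w'/h(\tau)-w/h(\sigma)\|_\infty\le C^{-4}\|w\|_{h(\sigma)}$.*

*Proof.* Normalize $\|w\|_{h(\sigma)}=1$, and decompose $w$ into at most $N$ conforming circuits. For each circuit $v$ choose $k$ in its support with $h_k(\sigma)$ least, and put $v$ into $w^{e_k}$. If $e_j\ne e_k$ and $v_j\ne0$, then (4.6) gives

$$(\tau/\sigma)^{e_k}|v_j|\le\chi h_k(\tau)\le\chi(\Omega^2/\Lambda)h_j(\tau).$$

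Summing proves (i).

The vector $\tilde w=\sum_a(\tau/\sigma)^aw^a$ satisfies $\|\tilde w/h(\tau)-w/h(\sigma)\|_\infty\le4C^{-5}$. So the entries of $L_{h(\tau)}\tilde w$ on linear pairs are at most $8C^{-5}$ in absolute value. By Lemma 4.1, they can be cancelled by adding a vector of $W$ with $h(\tau)$-norm at most $8\sqrt{KN}C^{-5}$. This proves (ii). □

**Lemma 4.5.** *Every $\tau\in\mathcal T$ satisfies (4.5).*

*Proof.* We first identify the exponents. Apply Lemma 4.4(i) to $w=z-z^*$ with $\sigma=1$, and put $\hat u=w^1+2w^2$. Then $|\hat u_j-e_jw_j|\le\frac32C^{-4}h_j$ for all $j$. By (4.7), $|\hat u_j-e_jz_j|\le2C^{-4}h_j$ on $J$. Hence $\|L_h(\hat u-u)\|_\infty\le4C^{-4}$, and Lemma 4.1 gives $\|\hat u-u\|_h\le C^{-3}$. Therefore $a_j=e_j$ on $J$.

Next we show that

$$\|w\|_{h(\tau),J}\le4N\|w\|_{h(\tau),S}\qquad(w\in W'). \tag{4.8}$$

Normalize the left side to $1$. Inequality (2.1) bounds the linear pairs, so $\|w\|_{h(\tau)}\le\sqrt{KN}$. Use Lemma 4.4(ii) to pass from $\tau$ to $1$, and then apply (4.4). This yields $1-C^{-3}\le2N(\|w\|_{h(\tau),S}+C^{-3})$, which implies (4.8).

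Finally, apply Lemma 4.4(ii) to $z-z^*$, passing from $1$ to $\tau$, and put $y=z^*+w'\in\mathcal A'$. With (4.7) we get $|y_j-\tau^{a_j}z_j|\le C^{-3}h_j(\tau)$ on $J$. Applying (4.8) to $p(\tau)-y$ gives

$$|p_j(\tau)-\tau^{a_j}z_j|\le(4N+1)C^{-3}h_j(\tau)\le\tau^{a_j}z_j/C.\qquad\square$$

### 4.3 Operation bound

**Theorem 4.6.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair with $\kappa$ known. Every polygonal problem has a solution. If it has $O(N)$ edges, a solution is found in $O(KN^{5/2}\log(KN\chi))$ iterations, each using $O(N^3\log N)$ arithmetic operations, comparisons and square roots.*

*Proof.* Every iteration that does not terminate includes a short step. So only $O(K\sqrt N\log\Lambda)$ iterations start in the closed interval $[c/\Lambda,c\Lambda]$ around a given crossing.

Suppose that an iteration starts outside all these intervals. If $c$ is the largest crossing below $\nu$, Lemma 4.5 shows that the next parameter is at most $c\Lambda$. This happens at most once for each $c$. If there is no crossing below $\nu$, then (4.5) holds on $(0,1]$, hence at $0$, and the method terminates. The resulting bound holds for every finite initial part of the run, and so for the whole run. □

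Combining Theorems 3.7 and 4.6 gives the main result.

**Theorem 4.7.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair with $\kappa$ known, and let $\chi=\chi(\ker[Q\ R])$. Suppose that (1.2) is solvable and that its laws are $D$-power-like, lie in $[-B,B]^2$ with $B\ge16$, and have $m$ knots and pieces in total. For $0<\varepsilon\le1$, Algorithm 1 finds an $\varepsilon$-solution in*

$$\operatorname{poly}(n,m,D,\kappa,\log\chi)\cdot\log\log(B/\varepsilon)$$

*operations, without knowing $\chi$. If $D$ is an integer, the only non-integer powers needed are square roots and the powers $t^{1/k}$ for the nonzero exponents $k$ of the pieces.*

## 5 Applications and a lower bound

The following criterion covers powers, logarithms and rational functions on compact intervals where they are increasing and bounded.

**Lemma 5.1.** *Suppose that $g'(x)=\gamma\prod_{j=1}^q|x-\theta_j|^{\beta_j}$ on a gap, where $\gamma>0$, $\beta_j\in\mathbb R$, $\theta_j\in\mathbb C$, and no $\operatorname{Re}\theta_j$ lies in the gap. Then Definition 2.1(a) and (b) hold with $D=\max(1,\sum|\beta_j|)$ and at most $2q+2$ pieces. If the distances from the two knots to the $\theta_j$ are known only within a factor $2$, the pieces can be computed with $D$ doubled.*

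*Proof.* We have $|x-\theta_j|\ge\rho(x)$, so logarithmic differentiation gives (a). If $a$ is the nearest knot, the triangle inequality shows that $|x-\theta_j|$ is within a factor $2$ of $\max\{\rho(x),|a-\theta_j|\}$. Cut each half of the gap where $\rho$ equals one of these distances, or its approximation. □

**Problem 1: weighted and power-weighted complementarity.** Consider

$$Qx+Rs=b,\qquad x_i^{\alpha_i}s_i=\omega_i,\qquad(x,s)\ge0,$$

with a $P_*(\kappa)$-pair, $\omega\ge0$ and $0<\alpha_i\le\alpha$. Suppose that there is a solution in $[0,B]^{2n}$, and truncate the curves to that box. For $\omega_i=0$ the law consists of two segments. For $\omega_i>0$, Lemma 5.1 applies with $\theta_1=0$. Thus Theorem 4.7 holds with $m=O(n)$ and $D=1+\alpha$. For (1.1) we also obtain the stopping criterion used in [2].

**Corollary 5.2.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair with $\kappa$ known, let $\omega\ge0$, and let a strictly feasible point $z^0=(x^0,s^0)$ be given. Let $B\ge16$ bound the entries of $\omega$, $z^0$ and $1/z^0$. For $0<\varepsilon\le1$, a point $(x,s)\ge0$ with $Qx+Rs=b$ and $\|xs-\omega\|_2\le\varepsilon$ can be found with*

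$$\operatorname{poly}(n,\kappa,\log\chi)\cdot\log\log(B/\varepsilon)$$

*arithmetic operations, comparisons and square roots.*

*Proof.* A strictly feasible sufficient weighted problem has a solution $z^*$ [16]. We have

$$(x_i^*-x_i^0)(s_i^*-s_i^0)\le2B^2-x_i^*s_i^0-x_i^0s_i^*.$$

So (2.1) gives $\|z^*\|_\infty\le B_1:=4KnB^3$.

Compute a $\delta$-solution $z$ in this box, with $\delta=\varepsilon/(9nBB_1^2)$. The exponents of the pieces are $0$ and $2$, so square roots suffice. The point $(1-B\delta)z+B\delta z^0$ is nonnegative and satisfies the linear equations. Its pairs are within $3BB_1\delta$ of the laws, so each product is within $\varepsilon/n$ of $\omega_i$. □

**Problem 2: separable convex polynomial programs.**

**Corollary 5.3.** *Suppose that (1.3) is feasible, that $l<u$, and that each $f_i$ is a polynomial of degree at most $d$, where $d\ge2$, convex on $[l_i,u_i]$. Let a number $\chi\ge\chi(\ker A)$ be given. Let $B\ge16$ bound the absolute values of the $l_i$, the $u_i$, all coefficients of the $f_i$, and the reciprocals of the leading coefficients of the non-affine $f_i$. For $0<\varepsilon\le1$, a feasible point within $\varepsilon$ of an optimal solution in the maximum norm can be found with*

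$$\operatorname{poly}(n,d,\log\chi)\cdot\log\log(B/\varepsilon)$$

*arithmetic operations, comparisons and radicals of index at most $d$.*

For network matrices $\chi=1$. For integer matrices, $\log\chi$ can be taken polynomial in the encoding length of $A$.

*Proof.* We may assume that $A$ has full row rank. Let $\Gamma_i$ be the graph of $f_i'$ on $[l_i,u_i]$, continued vertically at both ends. The optimality conditions are (1.2), with the linear equations $Ax=a$ and $s\in(\ker A)^\perp$. They have $\kappa=0$ and circuit imbalance at most $\chi$.

*Bounding the multipliers.* We have $|f_i'|\le F:=d^2B^d$ on $[l_i,u_i]$. Fix an optimal $x^*$, and choose its multiplier $s^*$ with least $1$-norm. Every circuit of $(\ker A)^\perp$ conforming to $s^*$ meets a coordinate with $|s_i^*|\le F$, since otherwise a small multiple of it could be subtracted. Hence $\|s^*\|_\infty\le B_1:=n\chi F$. Truncate the laws at heights $\pm B_1$.

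*Making the laws power-like.* The zeros of each nonzero $f_i''$ have modulus at most $1+B^2$. All zeros of a polynomial of degree at most $d$ with zeros of modulus at most $r$ can be approximated within $\delta$ in $\operatorname{poly}(d)\log\log(r/\delta)$ arithmetic operations and comparisons [14, 17]. Compute such approximations, for a $\delta$ chosen below.

Around the real part of each approximation take an interval of radius $2\delta$. On each component of their union inside $[l_i,u_i]$, replace $f_i'$ by its chord. By Lemma 5.1 the new laws are $2d$-power-like, with $m=O(nd^2)$ and exponents in $\{2,\dots,d\}$. They lie within $4d\delta$ of the old laws. They again come from convex costs with derivatives bounded by $F$, so the new system is solvable.

*Locating the nonlinear variables.* Theorem 4.7 gives a $\delta_1$-solution $(x',s')$ for the original laws, with $\delta_1=(4d+1)\delta$. Put $\varepsilon_1=\varepsilon/(2n\chi)$, and choose $\delta$ so that

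$$5nBB_1\delta_1=(\varepsilon_1/8)^d.$$

Let $P_i\in\Gamma_i$ be within $\delta_1$ of $P_i'$. Orthogonality gives $\sum_i[P_i',P_i^*]=0$. Since every $[P_i,P_i^*]$ is nonnegative, each is at most $5nB_1\delta_1$.

Suppose that $f_i$ has degree $q\ge2$, and that the abscissas of $P_i$ and $P_i^*$ differ by $t$. Chebyshev's bound on the oscillation of a polynomial gives $[P_i,P_i^*]\ge(t/4)^q/B$. Therefore $t\le\varepsilon_1/2$ and $|x_i'-x_i^*|\le\varepsilon_1$.

*Rounding.* Add the bounds $|x_i-x_i'|\le\varepsilon_1$ for the nonlinear variables, and minimize the sum of the affine costs. This linear program is feasible, since $x^*$ satisfies its constraints, and the multiplier bound above applies to it. Theorem 4.6 solves it exactly: Lemma 3.3 with $\eta=0$ shows that the output does not extend along the added rays. Call the result $x$.

Decompose $x^*-x$ into conforming circuits of $\ker A$. If such a circuit $v$ vanishes on all nonlinear variables, then $x+v$ is feasible for the linear program and $x^*-v$ is feasible for (1.3). So $v$ has zero cost. Subtracting all these circuits from $x^*$ leaves an optimal solution. Each remaining circuit has maximum norm at most $2\chi\varepsilon_1$, so this solution is within $\varepsilon$ of $x$.

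Finally, $\log\log(B_1/\delta)=O(\log(d\log(nd\chi B/\varepsilon)))$, which gives the operation count. □

**Problem 3: optimality of the dependence on $\varepsilon$.** The algorithms above use radicals, so we prove a lower bound that allows them. They can be made to use $\varepsilon$ only in comparisons, by first replacing it with the largest number $2^{-2^j}\le\varepsilon$, found by repeated squaring.

**Proposition 5.4.** *Fix $q\ge2$. Consider algorithms that have finitely many rational constants, use arithmetic operations, comparisons and real radicals of index at most $q$, and use $\varepsilon$ only in comparisons. On a fixed instance of Corollary 5.3, each such algorithm needs $\Omega(\log\log(1/\varepsilon))$ operations. For $q=2$, the same holds on a fixed instance of Corollary 5.2 with $\kappa=0$.*

*Proof.* On a fixed rational instance, a number computed in $t$ operations has algebraic degree at most $q^t$ and absolute logarithmic height $O(2^t)$. By Liouville's inequality [23, Chapter 3], it is zero or has absolute value at least $\exp(-O((2q)^t))$.

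For Corollary 5.3, minimize $x^6/6+10x^2+16x$ on $[-1,0]$. The minimizer is the real zero of $x^5+20x+16$. This polynomial is irreducible with Galois group $A_5$, so the zero cannot be expressed by radicals. The value of the polynomial at the output is therefore nonzero, and it is $O(\varepsilon)$.

For Corollary 5.2, take $s_1=x_1+x_2$, $s_2=1-x_1$ and $\omega=(1,1)$. This problem is monotone and strictly feasible. Its solution satisfies the irreducible cubic equation $x_1^3-x_1^2-2x_1+1=0$, so it cannot be obtained with square roots. At the output, $\|xs-\omega\|_2^2$ is therefore nonzero and at most $\varepsilon^2$.

In both cases the small nonzero number is obtained from the output in a constant number of further operations. Liouville's inequality gives the claim. □
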